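# On Semidefinite Terminal Costs of Plant-Independent Size for MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear model predictive control (MPC) for stabilizable systems with a positive definite quadratic stage cost. The constraints are closed, convex, and possibly unbounded. They contain the origin in their interior and are symmetric up to a factor $\kappa$. For every $\varepsilon>0$, we show that one semidefinite program defines a terminal cost that satisfies the Lyapunov condition exactly and equals the LQR cost near the origin. At every state it lies between the infinite-horizon costs $V_\infty(x)$ and $V_\infty((1+\varepsilon)x)$. The size of the program depends only on the state and input dimensions, $\kappa$, and $\varepsilon$. It does not depend on the stiffness of the plant, the sampling time, the weights, or the size of the operating region. Quadratic programs cannot achieve this, even for scalar plants. The result is an existence theorem, and the size bound is very large.

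## 1. Introduction

The terminal cost of an MPC scheme stands in for everything that happens after the prediction horizon. Ideally, it is a control Lyapunov function (CLF) that is close to the infinite-horizon cost and finite on almost all stabilizable states. Mulagaleti, Houska, Zanon and Villanueva (2026) pursue this goal for plants with coupled slow and fast modes. Following Grammatico and Pannocchia (2013) and Johansson and Taghavian (2024), they replace a long horizon by a richer terminal cost, in their case the value of a quadratic program (QP) over contracting polytopes. This raises a basic question. Can a terminal cost remove the dependence of the problem size on the time scales of the plant, or does it only move that dependence elsewhere?

Existing approximation results do not settle this. A finite horizon reproduces the infinite-horizon solution, but its length depends on the plant and the initial state (Chmielewski and Manousiouthakis, 1996; Scokaert and Rawlings, 1998). For integrating plants, the horizon needed for feasibility grows with the state (Zheng and Morari, 1995). The accuracy of basis functions (Muehlebach and D'Andrea, 2016), coarse time grids (Shin and Zavala, 2020), implicit invariant sets (Anevlavis et al., 2021), and moment relaxations (Korda et al., 2014) is established for each fixed problem. The ellipsoidal program of Kothare et al. (1996), the cubic terminal cost of Kim et al. (2006), and the saturated feedbacks of Yang et al. (1997) have fixed complexity, but do not come with an arbitrarily small performance loss. For switched systems, Lyapunov functions of uniform degree exist if some contraction rate is given up (Parrilo and Jadbabaie, 2008), but not in general (Ahmadi and Jungers, 2016). A slow plant has almost no contraction rate to give up.

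*Contributions:* Under Assumptions 1 and 2 below (two-sided convex constraints, a positive definite cost, and stabilizability), we prove the following.

1. A semidefinite program (SDP), whose size depends only on the dimensions, the asymmetry $\kappa$, and $\varepsilon$, defines an exact CLF $m$ with $V_\infty(x)\le m(x)\le V_\infty((1+\varepsilon)x)$ for all $x$; see Theorem 1.
2. If $V_\infty$ is finite everywhere, one finite SDP gives $m\le(1+\varepsilon)V_\infty$ on the whole state space; see Corollary 1. This covers input-constrained chains of integrators and oscillators. For this version the size may depend on the problem data.
3. Neither statement holds for QP-based terminal costs; see Proposition 2.

The construction borrows several ideas. Its contraction step adapts the $\beta$-contraction of Mulagaleti et al. (2026), vertex control (Gutman and Cwikel, 1986), and the Euler auxiliary system (Blanchini and Miani, 2008). Its averaging kernels are of Bochner–Fejér type and are represented by sum-of-squares densities, as in Lasserre (2011). Convex semialgebraic sets need not have SDP representations (Scheiderer, 2018b), whereas closed convex hulls of semialgebraic curves do (Scheiderer, 2018a). This suggests joining the different cost levels along curves.

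*Outline:* Section 2 states the problem. Section 3 separates the time scales of the plant. Section 4 builds terminal regions for one cost level, and Section 5 joins all levels into one terminal cost. Section 6 presents the MPC scheme, and Section 7 gives two limiting examples.

*Notation:* We write $n=n_x$, $d=n_x+n_u$, and $z=(x,u)$. The Euclidean norm is $|\cdot|$. The relation $a\lesssim b$ hides a constant that depends only on $(d,\kappa)$, and $O(\cdot)$ hides one that depends only on $(d,\kappa,\varepsilon)$. Throughout, $0<\varepsilon\le1$.

## 2. Model Predictive Control

A *trajectory* is a sequence $\mathbf z=(z_k)_{k\ge0}$ with $x_{k+1}=Ax_k+Bu_k$. We consider
$$V_\infty(x)=\min\Big\{\sum_{k=0}^\infty\ell(z_k)\ \Big|\ \mathbf z\text{ is a trajectory},\ x_0=x,\ z_k\in\mathbb Z\text{ for all }k\Big\},\tag{1}$$
where $\ell(z)=z^*Wz$ and, for instance, $\mathbb Z=\mathbb X\times\mathbb U$.

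**Assumption 1.** The set $\mathbb Z\subseteq\mathbb R^d$ is closed and convex, contains $0$ in its interior, and satisfies $-\mathbb Z\subseteq\kappa\mathbb Z$ for some $\kappa\ge1$.

**Assumption 2.** The real matrix $W$ is positive definite, and $(A,B)$ is stabilizable.

Assumption 1 allows two-sided bounds on any selection of states, inputs, or outputs. Symmetric bounds have $\kappa=1$.

### 2.1 Linear Quadratic Regulator

Let $x^\top Px$ and $u=Kx$ be the unconstrained optimal cost and feedback. Fix any $c_0>0$ such that $(x,Kx)\in\mathbb Z$ on $\mathbb T_{\rm LQR}=\{x\mid x^\top Px\le c_0\}$. Then $V_\infty(x)\ge x^\top Px$, with equality on $\mathbb T_{\rm LQR}$.

### 2.2 Terminal Costs

**Definition 1.** A function $m$ has an *SDP representation of size $s$* if
$$m(x)=\min_{J,y}\{J\mid F(x,J,y)\succeq0\},$$
where $F$ is an affine symmetric matrix function of order at most $s$, and $\dim y\le s$.

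We seek such a function with three properties:

(a) $\min_u\{\ell(x,u)+m(Ax+Bu)\mid(x,u)\in\mathbb Z\}\le m(x)$ for all $x$;

(b) $V_\infty(x)\le m(x)\le V_\infty((1+\varepsilon)x)$ for all $x$;

(c) $m(x)=x^\top Px$ on $\mathbb T_{\rm LQR}$.

Property (a) is the Lyapunov condition. Property (b) controls both the cost and the terminal region, since it gives $\operatorname{dom}m\supseteq(1+\varepsilon)^{-1}\operatorname{dom}V_\infty$.

**Motivating example.** Consider the scalar plant of Mulagaleti et al. (2026), with $x^+=ax+u$, $|u|\le1$, and $\ell=x^2+u^2$. For $1/2\le a\le1$, the function $V_\infty$ grows cubically on $1\le x\le1/(1-a)$. A piecewise quadratic terminal cost therefore needs more and more pieces as $a\to1$, while a cubic has a small SDP representation. In higher dimensions there are several time scales. They vary with the cost level and may carry oscillations.

## 3. Slow Modes

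### 3.1 Norms Attached to a Cost Level

Apply John's theorem to $\mathbb Z\cap-\mathbb Z$ modulo its lineality space. It gives a matrix $C$ with $\{|Cz|\le2\}\subseteq\mathbb Z\subseteq\{|Cz|\le\kappa'\}$, where $\kappa'=2\kappa\sqrt d$. Sections 3 and 4 only use the weaker inclusions
$$\{|Cz|\le1\}\subseteq\mathbb Z\subseteq\{|Cz|\le\kappa'\}.\tag{2}$$
For a level $c>0$ and any sequence $\mathbf z$, set
$$\|\mathbf z\|_c=\max\Big\{\sup_k|Cz_k|,\ \Big(\tfrac1c\sum_k\ell(z_k)\Big)^{1/2}\Big\}.$$
Let $\|x\|_c$ be the minimum of $\|\mathbf z\|_c$ over trajectories starting at $x$. By Assumption 2, this is a norm on $\mathbb R^n$. Every trajectory satisfies $\|x_k\|_c\le\|\mathbf z\|_c$, and
$$\{\|x\|_c\le1\}\subseteq\{V_\infty\le c\}\subseteq\{\|x\|_c\le\kappa'\}.\tag{3}$$
Let $|\cdot|_c$ be any Euclidean norm with
$$|x|_c\le\|x\|_c\le\Gamma|x|_c,\qquad\Gamma=4n\kappa'.\tag{4}$$
One exists by John's theorem. We use the same symbol for its complexification and for the dual norm on row vectors.

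In Sections 3 and 4 the level is fixed. Wherever the subscript $c$ is omitted, we have rescaled $\ell$ and changed coordinates so that $c=1$ and $|\cdot|_c=|\cdot|$.

### 3.2 Lifetimes

Let $p\ne0$ be a complex row vector and let $|\lambda|=1$. The *lifetime* $T(p,\lambda)$ is the largest $T>0$ such that
$$|p(Ax+Bu-\lambda x)|^2\le|p|_c^2\Big(\frac{|x|_c^2+|Cz|^2}{T^2}+\frac{\ell(z)}{cT}\Big)\quad\text{for all }z\in\mathbb C^d.\tag{5}$$
It is finite by the Hautus test and continuous in $(p,\lambda)$. At $T=T(p,\lambda)$, equality holds in (5) for some $z\ne0$.

For $|p|=1$, every trajectory satisfies
$$|px_k-\lambda^kpx_0|\le3\sqrt{k/T(p,\lambda)}\,\|\mathbf z\|.\tag{6}$$
Indeed, summing the one-step errors from (5) gives $(\sqrt2k/T+\sqrt{k/T})\|\mathbf z\|$, which proves (6) for $k\le T$. For $k>T$, the left side is at most $2\|\mathbf z\|$.

**Lemma 1.** Put $T(\lambda)=\max_pT(p,\lambda)$. For every $T>0$, the set $\{\lambda\mid T(\lambda)\ge T\}$ has arc length $\lesssim1/T$.

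**Proof.** Take distinct points $\lambda_0,\dots,\lambda_n$ in this set, with associated unit vectors $p_i$. After relabeling, $\sum_ia_ip_i=0$ with $a_0=1$ and $|a_i|\le1$. By (4), there is a trajectory with $\|\mathbf z\|\le1$ and $|p_0x_0|\ge1/(2\Gamma)$. Average the identity $\lambda_0^{-k}\sum_ia_ip_ix_k=0$ over $0\le k<\lceil\gamma T\rceil$. By (6),
$$\frac1{2\Gamma}\le3(n+1)\sqrt\gamma+\sum_{i=1}^n\frac2{\gamma T|\lambda_i-\lambda_0|}.$$
Choose $\gamma$ so that the first term on the right is $1/(4\Gamma)$. Then two of the points are at distance $\lesssim1/T$. Hence $n$ arcs of length $\lesssim1/T$ cover the set. ∎

Set $\alpha=\varepsilon/(10n)$ and $\eta=\eta_0\alpha$, where $\eta_0\in(0,1)$ is sufficiently small in terms of $(d,\kappa)$. We select modes greedily, starting from $E_0=\{0\}$. For $j=1,\dots,n$, let $(p_j,\lambda_j)$ maximize the lifetime subject to $|p|=1$ and $\operatorname{dist}(p,E_{j-1})\ge\eta$. Put
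$$E_j=\operatorname{span}(p_1,\dots,p_j),\qquad T_j=T(p_j,\lambda_j),\qquad H_j=1+T_j.$$
Then $T_1\ge\dots\ge T_n$ and $E_n=\mathbb C^n$. By maximality,
$$T(p,\lambda)>T_j\quad\Longrightarrow\quad\operatorname{dist}(p,E_{j-1})\le\eta|p|.\tag{7}$$
Removing the last coefficient repeatedly shows that $p=\sum_ia_ip_i$ satisfies $\sum_i|a_i|\le(2/\eta)^n|p|$.

### 3.3 Averaging Kernels

We next average over a time comparable to $H_j$ while nearly preserving the modes in $E_j$. Put $\eta'=\eta(\eta/2)^n$ and $\sigma_j=2+\lfloor(\eta'/6)^2T_j\rfloor$. Then $\sigma_j\le2H_j$ and $H_j=O(\sigma_j)$. Define
$$\varphi_j(k)=\frac1{\sigma_j}\varphi\Big(\frac{k+1}{\sigma_j}\Big),\qquad\varphi(s)=s^2(1-s)^2\,\mathbf 1_{[0,1]}(s).$$
This window is supported on $0\le k\le\sigma_j-2$ and has sum at most one. Its first and second differences are $\lesssim\sigma_j^{-2}$ and $\lesssim\sigma_j^{-3}$, respectively.

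For an integer $D$, define a unitary matrix of order $2^{nD}$ by
$$\Lambda_j=\bigotimes_{i\le j}\operatorname{diag}(1,\lambda_i)^{\otimes D}\otimes I.$$
Let $\psi_0$ be the unit vector with equal positive entries, and let $\psi_k=\Lambda_j^k\psi_0$.

**Lemma 2.** For a suitable $D=D(d,\kappa,\varepsilon)$, there are matrices $\rho_j\succeq0$ with $\operatorname{tr}\rho_j=O(1)$ such that $w_j(k)=\varphi_j(k)\psi_k^*\rho_j\psi_k$ is a probability distribution, and every trajectory satisfies
$$\Big|p\Big(x_0-\sum_kw_j(k)x_k\Big)\Big|\le\eta|p|\,\|\mathbf z\|\qquad\text{for all }p\in E_j.\tag{8}$$

**Proof.** Let $\rho_j$ be the multiple of $\psi_0\psi_0^*$ that normalizes $w_j$. Put $\Delta_k=\max_{i\le j}|\lambda_i^k-1|$. Since $|\psi_0^*\psi_k|^2=\prod_{i\le j}(1-|\lambda_i^k-1|^2/4)^D$, we have
$$(1-\Delta_k^2/4)^{nD}\le|\psi_0^*\psi_k|^2\le(1-\Delta_k^2/4)^D.$$
Choose $r\in(0,1)$ with $(1-r^2/4)^n>1-\eta'^2/64$, and cut the circle into $\lceil2\pi/r\rceil$ equal arcs. Among $0\le k<\lfloor\sigma_j/2\rfloor$, at least a fraction $\vartheta=\lceil2\pi/r\rceil^{-n}$ have $(\lambda_i^k)_{i\le j}$ in the same product of arcs. Subtracting the smallest of these indices gives at least $\vartheta\sigma_j/3$ indices in this range with $\Delta_k\le r$. As $\varphi(s)\ge s^2/4$ on $[0,1/2]$, their $\varphi_j$-mass is at least $(\vartheta/3)^3/12$.

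The total unnormalized weight is therefore at least $(\vartheta/3)^3(1-r^2/4)^{nD}/12$. The indices with $\Delta_k>\eta'/4$ have unnormalized weight at most $(1-\eta'^2/64)^D$. Hence a large $D=O(1)$ gives $\sum_kw_j(k)\Delta_k\le\eta'/2$ and $\operatorname{tr}\rho_j=O(1)$.

On the support of $w_j$, we have $3\sqrt{k/T_i}\le\eta'/2$ for $i\le j$. By (6), the left side of (8) is at most $\eta'\|\mathbf z\|$ for $p=p_i$. The coefficient bound after (7) completes the proof. ∎

### 3.4 Removing the Faster Modes

**Lemma 3.** Let $1\le j\le n$ and $\tau=\lceil2H_j/\eta^2\rceil$. Suppose a trajectory satisfies $\|\mathbf z\|\le2\kappa'$ and $|px_k|\le\kappa'\eta|p|$ for all $k$ and all $p\in E_{j-1}$. Then there is a trajectory from $x_0$ whose first $\tau$ steps have norm $\lesssim1$ and whose remaining steps have norm $\lesssim\eta$.

**Proof.** *Part I (Duality):* Minimize $\eta\|(z'_k)_{k<\tau}\|+\|x'_\tau\|$ over trajectories from $x_0$. It suffices to show that the minimum is $\lesssim\eta$, because we can continue from $x'_\tau$ with norm $\|x'_\tau\|$.

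By finite-dimensional convex duality, the minimum equals $q_0x_0$ for real row vectors $q_k,y_k,y'_k$ satisfying
$$q_kx-q_{k+1}(Ax+Bu)=y_kCz+y'_kW^{1/2}z\qquad(z\in\mathbb R^d,\ 0\le k<\tau),\tag{9}$$
$$\sum_k|y_k|+\Big(\sum_k|y'_k|^2\Big)^{1/2}\le\eta,\qquad|q_\tau x|\le\|x\|\text{ for all }x.$$
Summing (9) along a norm-minimizing trajectory started at time $k$ gives $|q_kx|\le2\|x\|$. Thus $|q_k|\le2\Gamma$. Summing it along $\mathbf z$ gives $|q_0x_0-q_kx_k|\lesssim\eta$. By the hypothesis, it remains to find one $k$ with $\operatorname{dist}(q_k,E_{j-1})\lesssim\eta$.

*Part II (Frequency Localization):* Put $a_k=\min(k,\tau-k)/\tau$. With all sums over $0\le k<\tau$, define
$$\hat q=\sum a_kq_k\lambda^k,\quad\hat b=\sum(a_{k+1}-a_k)q_k\lambda^k,\quad\hat y=\sum a_{k+1}y_k\lambda^k,\quad\hat y'=\sum a_{k+1}y'_k\lambda^k.$$
For normalized measure on the unit circle, $\int|\hat q|^2\lesssim\tau$, $\int|\hat b|^2\lesssim1/\tau$, $|\hat y|\le1$, and $\int|\hat y'|^2\le1$. Equation (9) gives
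$$\hat q(Ax+Bu-\lambda x)=\lambda\big(\hat bx-\hat yCz-\hat y'W^{1/2}z\big).$$
Where $\hat q\ne0$, let $T=T(\hat q,\lambda)$. Equality in (5) and the Cauchy–Schwarz inequality yield
$$|\hat q|^2\le T^2(|\hat b|^2+|\hat y|^2)+T|\hat y'|^2.$$
We use this bound where $T\le T_j$, and (7) elsewhere. Lemma 1 gives $\int\min(T_j,T(\lambda))^2\lesssim\int_0^{T_j}t\cdot t^{-1}\,dt=T_j$. By Parseval's identity,
$$\sum_ka_k^2\operatorname{dist}(q_k,E_{j-1})^2=\int\operatorname{dist}(\hat q,E_{j-1})^2\lesssim\eta^2\tau+T_j^2/\tau+T_j\lesssim\eta^2\tau.$$
Since $\sum_ka_k^2\gtrsim\tau$, the required index exists. ∎

## 4. Semidefinite Terminal Regions

### 4.1 Invariant Cones

We add a mass $t$, a cost budget $J$, and a payment $g$ to the variables. Define the closed convex cone
$$\mathcal Z=\{(z,t,J,g)\mid t,J,g\ge0,\ z\in t\mathbb Z,\ \ell(z)\le tg\}$$
and the linear maps
$$\pi(z,t,J,g)=(x,t,J),\qquad\pi^+(z,t,J,g)=(Ax+Bu,\,t,\,J-g).$$
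The cone *generated* by a set of points $(x,t,J)$ is the smallest closed convex cone containing that set, $(0,1,0)$, and $(0,0,1)$.

**Definition 2.** Such a cone $\mathcal S$ is *invariant* if each of its points is $\pi\zeta$ for some $\zeta\in\mathcal Z$ with $\pi^+\zeta\in\mathcal S$.

It suffices to check this on the generating set. The condition holds for the two added points with $u=0$ and $g=0$. It passes to nonnegative combinations by linearity, and to limits because $g\le J$ and $\ell(z)\le tJ$. In particular, any union of invariant cones generates an invariant cone. Iterating the condition shows that
$$(x,1,J)\in\mathcal S\quad\Longrightarrow\quad V_\infty(x)\le J.\tag{10}$$

A *plan* is a sequence $\zeta_k\in\mathcal Z$ with $\pi\zeta_{k+1}=\pi^+\zeta_k$. It is a *unit plan* if $t=1$ and $J_0\le1$. In that case $\|\mathbf z\|\le\kappa'$. Every $x$ with $V_\infty(x)\le1$ starts a unit plan, and time shifts of unit plans are unit plans. For a unit plan, define
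$$(F_j\zeta)_k=\sum_iw_j(i)\zeta_{k+i}\quad(1\le j\le n),\qquad(F_0\zeta)_k=(0,1,0,0).$$
These are unit plans whose budget at time $k$ is at most $J_k$. Finally, put
$$e=(0,1,1),\qquad\mathcal C=\{(x,t,J)\mid2\|x\|\le\min(t,J)\}.$$
The cone $\mathcal C$ contains a ball of radius $\gtrsim1$ around $e$.

**Lemma 4.** There is $L=L(d,\kappa,\varepsilon)$ such that, for every unit plan $\zeta$ and $1\le j\le n$, some plan $\zeta'$ satisfies
$$\pi\zeta'_k=\pi\zeta_k+\alpha e\quad(k<\sigma_j),\qquad\pi\zeta'_k\in\pi(F_{j-1}\zeta)_k+\mathcal C\quad(k\ge LH_j).$$

**Proof.** Write $\bar\zeta=F_{j-1}\zeta$. By (8), Lemma 3 applies to every time shift of $\mathbf z-\bar{\mathbf z}$. Let $s=\lceil\eta^{-2}\rceil$. For $i=1,\dots,s$, let $\mathbf r^i$ vanish before time $i\tau$. From then on, let it follow the trajectory of Lemma 3 from $x_{i\tau}-\bar x_{i\tau}$. Put
$$\mathbf r=\frac1s\sum_{i=1}^s\mathbf r^i,\qquad\chi_k=\frac1s\#\{1\le i\le s\mid k<i\tau\}.$$
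The sequence $\chi_k(z_k-\bar z_k)+r_k$ is a trajectory, since it is an average of $s$ concatenations at matching states. The first $\tau$ active steps of the different $\mathbf r^i$ are disjoint in time. Hence $\|\mathbf r\|\lesssim s^{-1/2}+\eta$, and $\|\mathbf r\|\le\alpha/4$ for small $\eta_0$. Define
$$\zeta'_k=\chi_k\zeta_k+(1-\chi_k)\bar\zeta_k+\Big(r_k,\ \alpha,\ \alpha-\sum_{i<k}\frac{\ell(r_i)}\alpha,\ \frac{\ell(r_k)}\alpha+(\chi_k-\chi_{k+1})(J_{k+1}-\bar J_{k+1})\Big).$$
All three summands lie in $\mathcal Z$, and substitution gives $\pi\zeta'_{k+1}=\pi^+\zeta'_k$. The first claim holds because $\tau\ge\sigma_j$.

For $k\ge s\tau$, we have $\chi_k=0$, and $\mathbf r$ is a trajectory from time $k$ on. Its state therefore has norm at most $\alpha/4$. The budget in the last summand is at least $15\alpha/16$. This proves the second claim, since $s\tau=O(H_j)$. ∎

### 4.2 Terminal Regions for One Cost Level

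An *atom* is a real-linear map $M$ from the Hermitian matrices of order $2^{nD}$ to $\mathbb R^{d+3}$. A family of atoms generates a cone through the points $\pi M[\rho]$ with $\rho\succeq0$. Atoms take the place of polytope vertices, and $\rho$ records the phases of slow oscillations.

Write $|(x,t,J)|_c^2=|x|_c^2+t^2+(J/c)^2$ and $M[\rho]=(z,t,J,g)$. For each $j$, define a Euclidean norm on atoms by
$$\|M\|_{j,c}^2=\sum_\rho\Big(|\pi M[\rho]|_c^2+H_j^2\big|\pi^+M[\rho]-\pi M[\Lambda_j\rho\Lambda_j^*]\big|_c^2+|Cz|^2+\frac{H_j\ell(z)}c+\frac{H_j^2g^2}{c^2}\Big).\tag{11}$$
The sum runs over an orthonormal basis of the Hermitian matrices. For any $\rho\succeq0$, the expression in parentheses is at most $\|M\|_{j,c}^2(\operatorname{tr}\rho)^2$.

**Proposition 1.** There are $R,\delta>0$, depending only on $(d,\kappa,\varepsilon)$, with the following property. For every $c$, every norm satisfying (4), and every greedy choice of modes, there are sets of atoms $\mathcal A_j\subseteq\{\|M\|_{j,c}\le R\}$, $1\le j\le n$, for which the next statement holds.

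Let $\mathcal A'_j$ be sets of atoms such that every element of $\mathcal A_j$ or $\mathcal A'_j$ is within $\delta$ of an element of the other set, in the norm (11). Then the cone $\mathcal S$ generated by $\bigcup_j\mathcal A'_j$ is invariant, and
$$V_\infty(x)\le c\quad\Longrightarrow\quad(x,\,1+\varepsilon,\,(1+\varepsilon)c)\in\mathcal S.\tag{12}$$

**Proof.** *Part I (Construction):* Choose $b\in(0,1]$ with $1/b=O(1)$ and $b\operatorname{tr}\rho_j\le\alpha$ for all $j$. Let $\nu$ be a large integer and put $\delta=\nu^{-2}$. All $O$-constants below are independent of $\nu$, which is chosen last.

Fix $j$ and a unit plan $\zeta$. Let $\zeta''$ be the plan of Lemma 4 plus the constant plan $2(j-1)\alpha(0,1,1,0)$. Its mass and initial budget are at most $2$. Put $h=\lceil LH_j/\nu\rceil$, so that $h\le\sigma_j$ for large $\nu$. Define
$$G_a[\rho]=\sum_k\varphi_j(k-a)(\psi_k^*\rho\psi_k)\,\zeta''_k,$$
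$$M_i[\rho]=G_{ih}[\rho]+(\operatorname{tr}\rho)\,(0,\,b_i,\,b_i,\,2\delta/H_j),\qquad b_i=b(1-i/\nu).$$
Let $\mathcal A_j$ consist of the atoms $M_0,\dots,M_{\nu-1}$ for all unit plans $\zeta$.

Let $\rho\succeq0$ have trace one, and put $\rho^+=\Lambda_j\rho\Lambda_j^*$. Then $G_a[\rho]\in\mathcal Z$, and shifting the summation index gives
$$\pi^+G_a[\rho]=\pi G_{a+1}[\rho^+].\tag{13}$$
We have $|\pi\zeta''_k|\lesssim1$, and the payments of $\zeta''$ sum to at most $2$. Hence both the payment of $G_a[\rho]$ and $|\pi(G_{a+1}-G_a)[\rho]|$ are $\lesssim1/\sigma_j$. Together with $\ell(z)\le tg$ and $|Cz|\le\kappa't$, this bounds every term of (11). Thus $R=O(1)$.

The second-difference bound on $\varphi_j$ also gives
$$\big|\pi\big(G_a+h(G_{a+1}-G_a)-G_{a+h}\big)[\rho]\big|\lesssim\frac{h(h-1)}{\sigma_j^2}=O(\delta).\tag{14}$$
The last estimate holds because either $h=1$ or $h\le2LH_j/\nu$.

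*Part II (Size of the Cone):* For $0\le j\le n$, put $\xi_j(\zeta)=\pi(F_j\zeta)_0+2j\alpha e$. For $j\ge1$, Lemma 4 gives
$$\pi M_0[\rho_j]=\pi(F_j\zeta)_0+\big((2j-1)\alpha+b\operatorname{tr}\rho_j\big)e.$$
Since $e\in\mathcal S$ and $\xi_0(\zeta)=(0,1,0)$, it follows that
$$\operatorname{dist}(\xi_j(\zeta),\mathcal S)=O(\delta)\qquad\text{for all }j\text{ and all unit plans }\zeta.\tag{15}$$
Let $X=\{V_\infty\le1\}$ and $X'=\{x\mid(x,1+3n\alpha,1+3n\alpha)\in\mathcal S\}$. Apply (8) and (15) with $j=n$. For small $\eta_0$ and large $\nu$, each $x\in X$ has some $x'\in X'$ with $\|x-x'\|\le\alpha$. By (3), $X\subseteq X'+\alpha X$. Comparing support functions gives $(1-\alpha)X\subseteq X'$.

As $(1+3n\alpha)/(1-\alpha)\le1+\varepsilon\le2$, this proves (12). It also shows that $\mathcal C\subseteq\mathcal S$.

*Part III (Admissibility):* Let $M\in\mathcal A'_j$ be within $\delta$ of $M_i$, and let $\rho\succeq0$ have trace one. For large $\nu$, we have $b_i\ge b/\nu\ge2\delta$. The components of $M[\rho]-G_{ih}[\rho]$ then satisfy
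$$|Cz|\le\delta,\qquad t,J\ge\delta,\qquad g\ge\delta/H_j,\qquad\ell(z)\le\delta^2/H_j.$$
This difference lies in $\mathcal Z$. Hence $M[\rho]\in\mathcal Z$.

*Part IV (Contraction Step):* With $\beta=1-1/h$, write
$$\pi^+M[\rho]=\beta\,\pi M[\rho^+]+(1-\beta)\,y,\qquad y=\pi M[\rho^+]+h\big(\pi^+M[\rho]-\pi M[\rho^+]\big).$$
Since $\pi M[\rho^+]\in\mathcal S$, it remains to show that $y\in\mathcal S$. By (11), (13), (14), and $h\le2H_j$,
$$y=\big(\pi G_{(i+1)h}[\rho^+]+b_{i+1}e\big)+\frac b\nu\,e+O(\delta).$$
The first term is within $O(\delta)$ of $\mathcal S$:

- For $i<\nu-1$, it equals $\pi M_{i+1}[\rho^+]$.
- For $i=\nu-1$, it is a nonnegative combination, of total weight at most one, of points $\pi\zeta''_k$ with $k\ge LH_j$. By Lemma 4, each lies in $\xi_{j-1}(\zeta_{k+\cdot})+\mathcal C$, so (15) applies.

Thus $y$ is the sum of a point of $\mathcal S$ and a vector $(b/\nu)e+O(\nu^{-2})$. For a large $\nu=O(1)$, that vector lies in $\mathcal C\subseteq\mathcal S$. ∎

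## 5. Terminal Cost Functions

Proposition 1 needs only $O(1)$ atoms per level, but there are infinitely many levels. We now place the atoms on $O(1)$ rational curves.

Call a semialgebraic set or function *tame* if it is described by $O(1)$ polynomials of degree $O(1)$, with arbitrary real coefficients. We use the following standard facts (van den Dries, 1998). They hold uniformly because the coefficients can be treated as parameters.

- First-order formulas of length $O(1)$ over the real field define tame sets.
- Tame families of nonempty sets have tame selections.
- A tame subset of $\mathbb R$ is a union of $O(1)$ intervals, where points count as intervals.
- A tame function of one variable is $C^1$ outside $O(1)$ points and has a tame derivative.

An interval in $(0,\infty)$ is *short* if the ratio of its endpoints is $O(1)$. All exponents $q$ below are rational, with numerator and denominator $O(1)$.

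**Lemma 5.** Let $I\subseteq(0,\infty)$ be an interval. In each of the following cases, $I$ splits into $O(1)$ intervals, each of which is short or has the stated property.

1. For a tame positive function $f$: it is within a factor $2$ of a monomial $ac^q$.
2. For a tame family of Euclidean norms on $\mathbb R^r$, $r=O(1)$, whose members at $c,c'\in I$ differ by a factor $O(1)$ whenever $c'/c\in[1/2,2]$: there are curves $v_i(c)=\sum_qa_{i,q}c^q$, $1\le i\le r$, such that, in the norm at $c$, each term $a_{i,q}c^q$ has length $O(1)$ and each $v_i(c)$ is within $1/(2r)$ of the $i$-th vector of an orthonormal basis.

**Proof.** See the Appendix. ∎

**Theorem 1.** For all $d$, $\kappa\ge1$, and $\varepsilon\in(0,1]$, there is an integer $s(d,\kappa,\varepsilon)$ with the following property. Every problem (1) satisfying Assumptions 1 and 2 has a terminal cost $m$ with properties (a), (b), and (c) and with an SDP representation of size $s(d,\kappa,\varepsilon)$.

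**Proof.** Modulo $\ker C$, the set $\mathbb Z$ lies between balls of radii $2$ and $\kappa'$. Hence there is a polyhedron $\mathbb Z'$ with $O(1)$ facets and $\mathbb Z/(1+\varepsilon)\subseteq\mathbb Z'\subseteq\mathbb Z$. It satisfies (2). Its value function satisfies $V'(x)\le V_\infty((1+\varepsilon)x)$, and its invariant cones are invariant for $\mathbb Z$. Parts I–III work with $\mathbb Z'$.

*Part I (A Tame Choice of Norms):* Apply Proposition 1 with finite $\delta$-nets of the sets $\mathcal A_j$. At every level, this gives an invariant cone that satisfies (12) and is generated by at most $s_0=O(1)$ atoms.

Let $S_c$ be the set of all $x$ such that $(x,1,c)$ lies in some invariant cone generated by at most $s_0$ atoms. By Carathéodory's theorem, this is a first-order condition of length $O(1)$. The family $S_c$ is therefore tame. By (3), (10), and (12),
$$\{\|x\|_c\le1/2\}\subseteq S_c\subseteq\{\|x\|_c\le\kappa'\}.$$
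Select tamely a basis in $S_c$ whose absolute determinant is at least half the supremum. By Cramer's rule, the coordinate vector $a$ of any $x$ satisfies $|a|\le4\sqrt n\|x\|_c$. Also $\|x\|_c\le\kappa'\sqrt n|a|$. Thus $|x|_c=|a|/(4\sqrt n)$ is a tame family of norms satisfying (4).

We use these norms from now on, and we select the greedy modes tamely. The functions $T_j(c)$ and $\lambda_j(c)$ and the norms (11) are then tame.

*Part II (Neighboring Levels):* By Lemma 5(1), $(0,\infty)$ splits into $O(1)$ intervals. Each is short, or has all $\lambda_j$ continuous and all $T_j$ within a factor $2$ of monomials. Let $c,c'$ lie in an interval of the second kind, with $c'/c\in[1/2,2]$.

The norms $|\cdot|_c$ and $|\cdot|_{c'}$ differ by a factor at most $\sqrt2\Gamma$. By (5), the lifetimes of any fixed pair at these two levels differ by a factor $\lesssim1$. Hence, for every $c''$ between $c$ and $c'$, the frequency $\lambda_i(c'')$ has lifetime at least $T_i(c)/O(1)$ at level $c$. These frequencies form a connected set, so Lemma 1 gives
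$$|\lambda_i(c')-\lambda_i(c)|\le\min\{2,\,O(1/T_i(c))\}=O(1/H_i(c)).$$
Since $H_i\ge H_j$ for $i\le j$, we obtain $\Lambda_j(c')-\Lambda_j(c)=O(1/H_j(c))$. The resulting change in the second term of (11) is controlled by the first term. Consequently, $\|\cdot\|_{j,c}$ and $\|\cdot\|_{j,c'}$ differ by a factor $O(1)$.

*Part III (Curves of Atoms):* Apply Lemma 5(2) to these norms for every $j$, and take a common refinement of the partitions. On each interval that is not short, form all linear combinations of the curves $v_i$ with coefficients in a fixed fine grid in $[-2R,2R]$. This gives $O(1)$ curves of atoms. At every $c$ in the interval, their values are $\delta$-dense in the ball $\{\|M\|_{j,c}\le R\}$.

For each short interval, choose $O(1)$ levels such that every $c$ in the interval has a chosen level in $[c,(1+\varepsilon)c]$. Add finite $\delta$-nets for those levels as constant curves.

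We now have a list of $O(1)$ curves. All are Laurent polynomials of degree $O(1)$ in $\omega=c^{1/q_0}$, where $q_0$ is a common denominator of the exponents. For each sublist $\Sigma$, let $I_\Sigma$ be the set of $\omega>0$ at which the atoms of $\Sigma$ generate an invariant cone. This set is tame, so it is a union of $O(1)$ intervals.

Consider the cones obtained from all $\Sigma$ and all $\omega\in I_\Sigma$. For every $c>0$, one of them contains
$$(x,\,1+\varepsilon,\,(1+\varepsilon)^2c)\qquad\text{whenever }V'(x)\le c.\tag{16}$$
To see this, work at $c$, or at the nearby chosen level if $c$ lies in a short interval. Take the curves whose values are within $\delta$ of an element of some $\mathcal A_j$, and apply Proposition 1.

*Part IV (The Terminal Cost):* Let $\mathcal S$ be generated by all cones of Part III together with
$$\{(x,t,J)\mid t,J\ge0,\ x^\top Px\le c_0t^2,\ x^\top Px\le tJ\}.$$
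The last cone is invariant for $\mathbb Z$: take $u=Kx$ and $g=\ell(z)/t$ when $t>0$. Hence $\mathcal S$ is invariant for $\mathbb Z$. Define
$$m(x)=\min\{J\mid(x,1,J)\in\mathcal S\}.$$
Invariance gives (a), and (10) gives $m\ge V_\infty$. The added cone then gives (c). From (16) and the ray through $(0,1,0)$, we obtain
$$m(x)\le V'((1+\varepsilon)^2x)\le V_\infty((1+\varepsilon)^3x).$$
Running the construction with $\varepsilon/7$ in place of $\varepsilon$ gives (b).

*Part V (Semidefinite Representation):* We use two classical facts.

First, a Hermitian matrix polynomial of degree at most $2k$ is positive semidefinite on $\mathbb R$ if and only if it equals $G(r)^*G(r)$ for a matrix polynomial $G$ of degree at most $k$ (Gohberg et al., 1982). Equivalently, it has a positive semidefinite block Gram matrix.

Second, if a cone is the projection of a linear matrix inequality of size $O(1)$, then so is its dual. To see this, restrict to the span of the feasible set and remove the common kernel of the matrices. The inequality is then strictly feasible, and conic duality applies (Ben-Tal and Nemirovski, 2001).

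The dual cone $\mathcal S^*$ is the intersection of the dual of the LQR cone with $O(1)$ cones of the form
$$\{y\mid y^\top\pi M(\omega)[\rho]\ge0\text{ for all }\rho\succeq0,\ \omega\in I\},$$
where $M$ is a listed curve and $I$ is an interval. Each condition says that a Hermitian Laurent polynomial, linear in $y$, is positive semidefinite on $I$. Multiply it by a power of $\omega$. If $I$ has endpoints $a\le b<\infty$, substitute $\omega=a+(b-a)/(1+r^2)$ and clear denominators. If $b=\infty$, substitute $\omega=a+r^2$.

The first fact now represents $\mathcal S^*$ with size $O(1)$. Complex matrix inequalities become real ones of twice the order. The second fact represents $\mathcal S=\mathcal S^{**}$, and hence $m$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $V_\infty$ be finite on $\mathbb R^n$. For every $\varepsilon>0$, there is a terminal cost with properties (a) and (c) and with $V_\infty\le m\le(1+\varepsilon)V_\infty$ on $\mathbb R^n$. It has a finite SDP representation, whose size may depend on the problem data.

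**Proof.** We first find $\gamma$ with $V_\infty(2x)\le\gamma V_\infty(x)$ for all $x$. Apply Lemma 5(2) to the nor,ms $|\cdot|_c$ of Part I. By (3) and (4), there are $c_1$ and finitely many terms $a_ic^{q_i}$ with the following property for $c\ge c_1$. Each term has $\|\cdot\|_c$-norm $O(1)$, and every $x$ with $V_\infty(x)\le c$ is a combination of them with coefficients $O(1)$.

If $q_i>0$, then $\|a_ic^{q_i}\|_{\gamma c}=O(\gamma^{-q_i})$. If $q_i\le0$, then $\|a_ic^{q_i}\|_{\gamma c}\le c_1^{q_i}\|a_i\|_{\gamma c_1}$. This tends to zero as $\gamma\to\infty$, by (3) and the finiteness of $V_\infty$.

For large $\gamma$, we therefore have $\|2x\|_{\gamma c}\le1$, and so $V_\infty(2x)\le\gamma c$. On $\{V_\infty\le c_1\}$, the ratio $V_\infty(2x)/V_\infty(x)$ is continuous away from zero and equals $4$ near zero. This proves the claim.

By convexity, $V_\infty((1+\varepsilon')x)\le(1+\gamma\varepsilon')V_\infty(x)$ for $\varepsilon'\le1$. Apply Theorem 1 with $\varepsilon'=\min(1,\varepsilon/\gamma)$. ∎

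The finiteness hypothesis holds when only the inputs are constrained and $A$ has no eigenvalue outside the closed unit disc. Every state can then be steered into $\mathbb T_{\rm LQR}$ (Yang et al., 1997).

## 6. Complete Formulation

Let $F$ represent the terminal cost of Theorem 1. For any horizon $N\ge1$, solve
$$V_N(x_0)=\min_{x,u,J,y}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+J\quad\text{s.t.}\quad\begin{cases}x_{k+1}=Ax_k+Bu_k,\ \ (x_k,u_k)\in\mathbb Z&(k<N),\\F(x_N,J,y)\succeq0,\end{cases}\tag{17}$$
and apply the first optimal input $\mu_N(x_0)$. By (a), the usual shifting argument gives $V_N\le m$ and $V_N(x^+)\le V_N(x)-\ell(x,\mu_N(x))$; see Rawlings et al. (2017). Also $V_N(x)\ge x^\top Px$, with equality on $\mathbb T_{\rm LQR}$. Hence the following statements hold, already for $N=1$.

1. The scheme is recursively feasible and asymptotically stable on $\operatorname{dom}V_N\supseteq(1+\varepsilon)^{-1}\operatorname{dom}V_\infty$.
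2. Its closed-loop cost from $x$ is at most $V_\infty((1+\varepsilon)x)$.
3. On $\mathbb T_{\rm LQR}$ it coincides with the LQR, since the unconstrained optimal input is unique.

With the terminal cost of Corollary 1, the scheme is globally asymptotically stable, and its cost is at most $(1+\varepsilon)V_\infty(x)$ from every state.

### 6.1 Computational Complexity

For polyhedral $\mathbb Z$, problem (17) can be written as an SDP. The terminal cost adds at most $s(d,\kappa,\varepsilon)+1$ variables and one matrix inequality of order at most $s(d,\kappa,\varepsilon)$.

The proof uses fine nets and quantifier elimination, so this bound is far too large for direct use. It counts variables and constraints with real coefficients. No claim is made about numerical conditioning, solver time, or efficient offline synthesis.

## 7. Case Studies

### 7.1 The Scalar Plant

**Proposition 2.** Consider the motivating example with $1/2\le a\le1$. Suppose $V_\infty(x)\le m(x)\le V_\infty(2x)$ for all $x$. Let $m$ be the value of a QP with $k$ inequality constraints that is jointly convex in $x$ and its decision variables. Then
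$$2^k\ge\gamma\log\frac1{1-a}$$
for an absolute constant $\gamma>0$. In particular, no such QP exists for $a=1$.

**Proof.** Let $1\le x\le1/(1-a)$. Every admissible trajectory satisfies $x_i\ge x-2i$, so $V_\infty(x)\ge x^3/6$. The feedback $u=-\min(1,ax)$ gives $V_\infty(x)\le4x^3$ for all $x\ge1$. Hence $x^3/6\le m(x)\le32x^3$ on this range.

For each of the $2^k$ complementarity patterns, the KKT points form a polyhedron. Its projection onto $x$ is an interval on which $m$ is a polynomial of degree at most two. These intervals cover the range.

Suppose one of them contains points $x$ and $x'\ge3x$ of the range. Interpolation at $x$, $2x$, and $3x$ gives $m(x')\lesssim xx'^2$, and thus $x'\lesssim x$. Each interval therefore covers a bounded logarithmic length of the range. ∎

Since $k$ may include the constraints of any number of prediction stages, a longer horizon does not avoid this obstruction.

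### 7.2 A One-Sided Constraint

The condition $-\mathbb Z\subseteq\kappa\mathbb Z$ cannot simply be dropped. Take $A=\operatorname{diag}(1/2,1/4,1/8)$, $B=0$, and the single constraint $x^{(1)}+x^{(2)}+x^{(3)}\ge-1$. If $m$ satisfies (b), then
$$\{x\mid m(tx)<\infty\ \text{for all }t>0\}=\{x\mid x^{(1)}+2^{-k}x^{(2)}+4^{-k}x^{(3)}\ge0\ \text{for all }k\ge0\}.$$
The dual of this cone has countably infinitely many extreme rays, so the cone is not semialgebraic. Hence $m$ has no SDP representation of any size.

## 8. Conclusions

Under Assumptions 1 and 2, near-optimal terminal ingredients exist whose size is determined by the dimensions, the asymmetry of the constraints, and the accuracy. At each cost level, at most $n_x$ time scales matter. As the level varies, the corresponding terminal regions can be placed on a uniformly bounded number of rational curves. Semidefinite constraints can represent these curves, while no QP-based terminal cost has the same guarantee. It remains open how small $s(d,\kappa,\varepsilon)$ can be, and how to synthesize such terminal costs efficiently.

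## Appendix

**Proof of Lemma 5.** We prove the following claim, which contains statement 1.

*Let $f_1,\dots,f_k$ be tame, with $k=O(1)$, and let $0<\theta\le1/2$ with $1/\theta=O(1)$. Then $I$ splits into $O(1)$ intervals. On each one that is not short, the span of the $f_i$ is generated by at most $k$ functions $(1\pm\theta)c^q$ with distinct exponents. The exponents belong to a finite set that depends only on $k$ and the tameness bound, and not on $\theta$.*

Here $1\pm\theta$ denotes a function with values in $[1-\theta,1+\theta]$.

*Part I (One Function):* After subdivision, $f$ either vanishes identically or has constant sign and satisfies a nontrivial equation $\sum a_{il}c^if^l=0$ of degree $O(1)$. In the second case, subdivide until the two terms of largest absolute value are fixed. They differ by a factor $O(1)$, since the sum vanishes.

If they contain the same power of $f$, the interval is short. Otherwise $|f|$ is within a factor $O(1)$ of a monomial $ac^q$. Subdivide once more according to the values of the tame function $f/(ac^q)$. After rescaling, $f=(1\pm\theta)c^q$.

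*Part II (Induction):* Subdivide so that all functions are $C^1$, and discard those that vanish identically. Arrange that $f_1=(1\pm\theta')c^{q_1}$, where $\theta'=\theta/10$. Apply the induction hypothesis with $\theta'$ to $c(f_i/f_1)'$, $i\ge2$. Each resulting generator has the form $cG'=(1\pm\theta')c^q$, where $Gf_1$ belongs to the original span.

Suppose $q=0$. For any $c_1$ in the interval, the tame function $G-G(c_1)$ is within a factor $2$ of $s=\log(c/c_1)$ for $c>c_1$. By Part I, the range $s\ge1$ splits into $O(1)$ pieces. Each has length $O(1)$, or is one on which $s$ is comparable to some $a\exp(q's)$. In both cases, the endpoints of the piece satisfy $s_2=O(s_1)$. The whole interval is therefore short.

Suppose $q\ne0$. Subtract from $G$ its limit at the left endpoint if $q>0$, or at the right endpoint if $q<0$. Integration gives $qG=(1\pm3\theta')c^q$ outside a short interval at that endpoint.

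The map $f\mapsto c(f/f_1)'$ has kernel $\mathbb Rf_1$. Hence $f_1$ and the functions $qGf_1$ generate the original span. Their exponents $q_1$ and $q_1+q$ are distinct. This proves the claim.

*Part III (Norms):* Gram–Schmidt orthogonalization gives a tame orthonormal basis. Apply the claim to all its coordinates. On an interval that is not short, each basis vector has the form
$$w(c)=\sum_{i=1}^k(1\pm\theta)\,a_ic^{q_i},$$
with constant vectors $a_i$. After removing a short end piece, this expansion is valid throughout $[c,2c]$. For $l=0,\dots,k-1$, the vectors
$$w(2^{l/k}c)=\sum_{i=1}^k(1\pm\theta)\,2^{lq_i/k}\,a_ic^{q_i}$$
have length $O(1)$ in the norm at $c$.

The Vandermonde matrix $(2^{lq_i/k})$ is invertible and belongs to a finite list independent of $\theta$. For small $\theta$, it follows that every $a_ic^{q_i}$ has length $O(1)$, with a constant independent of $\theta$. Thus $w(c)-\sum_ia_ic^{q_i}$ has length $O(\theta)$. Choosing $\theta$ small enough proves statement 2. ∎
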